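# Which Clairvoyant Oracle Should a Search Policy Imitate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search policy can be trained by imitating a clairvoyant oracle, a planner that sees the whole map during training. Choudhury et al. use a shortest-path oracle and compare the learner with a hallucinating oracle, whose own search effort they do not bound. We ask which oracle should be imitated when it must be designed without knowing the distribution of worlds, and how efficient the resulting search can be.

The answer depends on the number of loops. Suppose that the graph is undirected and that the simple start–goal paths of each world span at most $k$ independent cycles. We give an oracle such that, under every prior, sampling from the posterior distribution of its action takes at most $\max(2,4k)$ times the expected expansions of any best-first heuristic. Here a heuristic may score a path using everything observed along that path. The constant is exactly optimal for every $k$, even among all policies that access the prior through a bounded number of posterior samples.

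For corner-to-corner search on a four-connected $n\times n$ grid with at most $h$ holes, where $n$ is a power of two, a second oracle comes within $O((h+1)\log n)$ of the best fixed sweep of the grid. Both guarantees tolerate imitation error. In contrast, exact regression of the shortest-path cost-to-go loses a factor $\Omega(n)$ on a distribution of three mazes.

## I. Introduction

When collision checking dominates planning time, a planner should reach the goal in few expansions on the worlds it actually meets. Choudhury et al. [1] pose this as a partially observable decision problem. Their algorithm SaIL [1, 2] runs Dijkstra's algorithm on each training map and regresses the resulting cost-to-go on the state of the search.

Such an oracle is convenient because it solves one map at a time and needs no model of the distribution. It is also a design choice, since any rule that maps a known world to advice could take its place. This leads to the following question:

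> Among all oracles that see the world but not the distribution, which one is the best teacher, and how much search effort does its student lose?

### A. Motivation

An oracle that is optimal on its own map can be a poor teacher. Let the start have $m$ neighbours, a uniformly random one of which connects to the goal. Add a separate route of three edges that is always valid. The shortest-path oracle always names the lucky neighbour. Its student has to guess, and spends about $m/2$ expansions where three suffice.

A teacher should therefore show routes that it would not take itself. It cannot know which routes are predictable, because predictability is a property of the distribution. We determine what this ignorance costs.

### B. Key Idea

Let the learner sample its action from the posterior distribution of the oracle's action. In effect it imagines a world consistent with the search so far and works on a route in that world. The imagined and true worlds are exchangeable. So any benchmark that ranks routes consistently puts the imagined route no later than the true one at least half of the time. When it does, the benchmark also pays for the learner's expansion. It remains to design an oracle with a short list of suggestions that is sure to include the benchmark's route, or a cheap substitute for it.

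### C. Contributions

1. We show that exact cost-to-go regression can need $\Omega(n^2)$ expansions on three $n\times n$ mazes for which $4n$ suffice (Section IV).
2. For undirected worlds with at most $k$ loops, we give an oracle whose exact imitation is within $\max(2,4k)$ of every path-based heuristic. For product priors on trees with a unique solution, the factor 2 holds against every policy (Section V-B).
3. For corner-to-corner search on dyadic four-connected grids with at most $h$ holes, we give an oracle whose exact imitation is within $O((h+1)\log n)$ of every fixed sweep (Section V-C).
4. We prove that $\max(2,4k)$ is optimal among policies that use boundedly many posterior samples. When vertices carry sensor readings, we also show that neither of the two bounds for arbitrary priors extends to the next stronger benchmark (Section VI).

## II. Background

### A. Learning to Search

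The analysis in [1] is relative to a *hallucinating oracle*, the QMDP policy [4] that acts greedily on the posterior mean of the clairvoyant value. Later work on lazy search carries the suboptimality of this policy as an assumed error term [3]. Chrestien et al. [5] argue for learning rankings instead of costs-to-go. Levin tree search bounds expansions in terms of the probability that a given policy assigns to a solution path [6]. We seek a ratio to the best heuristic for the distribution at hand.

### B. Privileged Teachers and Posterior Sampling

Imitating a privileged expert averages its actions over what the student cannot see [7, 8]. With the logarithmic loss this produces posterior sampling, as shown by Lee et al. [9] and, for on-policy training, by Poddar et al. [10]. We take this connection from them. Hou et al. [11] apply posterior sampling to anytime motion planning.

Two results with a factor 2 are closest to ours. Sellke and Valiant [13] prove the conjecture of Guha and Munagala [12] that Thompson sampling makes at most twice the optimal expected number of mistakes on independent arms. Their factor also arises from two exchangeable posterior draws. Jäger and Warode [14] prove that weighted round robin is 2-competitive for weighted completion time under precedence constraints, which covers searching a known tree for a hidden goal. Our main theorem allows a random graph, arbitrary correlation and several solutions, and it identifies the best possible ratio against heuristics.

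### C. Roadmaps

Our grid oracle combines Voronoi retraction [18], quadtree decomposition [19] and the tree–cotree construction [20]. Its aim, that paths chosen separately should have a small union, comes from universal Steiner trees [21]. Here the obstacles change from one path to the next.

## III. Problem Formulation

### A. Worlds and Policies

Fix a finite undirected graph $G=(V,E)$ with start $s$ and goal $g\ne s$. A *world* $\phi$ specifies the valid edges and gives each vertex a *reading* from a finite alphabet. Every world contains a valid $s$–$g$ path. The world is drawn from a prior $P$.

The open list starts as $\{s\}$. Expanding an open vertex reveals its reading and which of its edges are valid. The vertex becomes closed, and its non-closed neighbours along valid edges become open. The search stops when $g$ becomes open. With a one-letter alphabet, this is the search problem of [1] on an undirected graph.

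A *history* $\psi$ lists the expansions and observations of a search that has not yet stopped. A *policy* $\pi$ maps a history to a distribution over open vertices. We write $J(\pi)$ for its expected number of expansions and $J^*$ for the minimum over policies. The posterior $P(\cdot\mid\psi)$ is the prior conditioned on the observations in $\psi$.

### B. Benchmarks

**Definition 1 (Heuristic).** A heuristic gives each simple path from $s$ a priority, which may depend on the path and on the observations at all its vertices but the last. The search keeps a queue of paths, initially $(s)$. It pops the path of least priority, breaking ties by a fixed order. It expands the last vertex if that has not been done before, and pushes all valid simple extensions by one edge. Only first expansions are counted. $J_H$ is the least expected cost of a heuristic.

This includes greedy best-first search with any function of the vertex, and A*-type priorities. It also includes any successful depth-first search that orders and prunes children using the observations on the current path. To see this, give the path that makes choices $i_1,\dots,i_d$ the priority $\sum_j i_j|V|^{-j}$, and give pruned paths priority 1.

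**Definition 2 (Sweep).** A sweep is a fixed ordering of $V$. Its cost $t(\phi)$ is the least $t$ such that the first $t$ vertices, together with $g$, contain a valid $s$–$g$ path. $J_S$ is the least expected cost of a sweep.

All benchmarks are chosen with knowledge of $P$, and $J^*\le J_H\le J_S$.

### C. Oracles

**Definition 3 (Oracle).** An oracle $\pi_{\rm OR}(\cdot\mid\phi,\psi)$ maps a world and a history consistent with it to a distribution over open vertices. It may depend on $G$, $s$ and $g$, but not on $P$.

## IV. Imitating Values and Imitating Actions

### A. The Hallucinating Oracle Can Flood the Map

Let $d_\phi(v)$ be the distance from $v$ to $g$ in $\phi$. With perfect regression, SaIL expands the open vertex that minimizes $\mathbb E[d_\phi(v)\mid\psi]$.

Throughout, the *$n\times n$ grid* has vertices $\{0,\dots,n-1\}^2$, four-neighbour edges, $s=(0,0)$ and $g=(n-1,n-1)$.

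**Proposition 1.** There are three spanning trees of the $n\times n$ grid such that, under the uniform prior, this rule makes at least $n^2/18-O(n)$ expansions while $J_S\le4n$.

*Proof.* See Appendix A.

In this example, a step along any promising corridor moves away from the goal in two worlds out of three. The mean label therefore has a large basin around the start.

### B. Probability Matching

**Definition 4 (Matching Policy).** The matching policy of an oracle is
$$\bar\pi(\cdot\mid\psi)=\mathbb E_{\phi\sim P(\cdot\mid\psi)}\,\pi_{\rm OR}(\cdot\mid\phi,\psi).$$
The *imitation error* of a policy $\pi$ is
$$\varepsilon(\pi)=\mathbb E\sum_t \mathrm{KL}\big(\bar\pi(\cdot\mid\psi_t)\,\|\,\pi(\cdot\mid\psi_t)\big),$$
where the sum runs over the histories visited by $\pi$.

Thus $\varepsilon(\pi)$ is the excess logarithmic loss per episode in predicting the oracle's action, and $\varepsilon(\bar\pi)=0$. All our upper bounds use the following lemma.

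**Lemma 1.** Let $S(\phi)\subseteq V$, and let $a(\phi,\psi)$ be an open vertex for each consistent pair $(\phi,\psi)$. Suppose that at every history:

1. $\pi_{\rm OR}(a(\phi,\psi)\mid\phi,\psi)\ge1/\kappa$ for every $\phi$ in the support of the posterior;
2. $\Pr[a(\phi',\psi)\in S(\phi)]\ge1/2$ for independent $\phi,\phi'\sim P(\cdot\mid\psi)$.

Then every policy $\pi$ satisfies
$$J(\pi)\le2\kappa\Big(\sqrt{\mathbb E|S(\phi)|}+\sqrt{\varepsilon(\pi)}\Big)^2 .$$

*Proof.* See Appendix B.

## V. Approach

### A. Training

The learner does not need an explicit posterior. Algorithm 1 is on-policy imitation in the manner of DAgger [16], with exponential weights [17] over a finite policy class $\Pi$.

**Algorithm 1.** Start with uniform weights $w$ on $\Pi$. For $i=1,\dots,N$:

1. Set $\pi_i(\cdot\mid\psi)=\sum_{\pi\in\Pi}w(\pi)\,\pi(\cdot\mid\psi)$.
2. Draw $\phi\sim P$ and run $\pi_i$ on it.
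3. At each visited history $\psi_t$, draw a label $y_t\sim\pi_{\rm OR}(\cdot\mid\phi,\psi_t)$.
4. Multiply each $w(\pi)$ by $\prod_t\pi(y_t\mid\psi_t)^{1/|V|}$ and normalize.

**Lemma 2.** If $\bar\pi\in\Pi$, then $\frac1N\sum_i\mathbb E\,\varepsilon(\pi_i)\le|V|\ln|\Pi|/N$.

*Proof.* See Appendix C.

The bounds below are concave in $\varepsilon$. They therefore hold in expectation for a uniformly random iterate, with $|V|\ln|\Pi|/N$ in place of $\varepsilon$.

### B. Application to General Graphs

The *core* of a world is the union of its simple valid $s$–$g$ paths. The world has *$k$ loops* if its core has cycle rank $k$, where the cycle rank of a connected graph is its number of edges minus its number of vertices plus one. A world has no loops exactly when its solution path is unique.

**Definition 5 (Exit Oracle).** An *exit* is a vertex that is the first non-closed vertex on some simple valid $s$–$g$ path. The exit oracle chooses an exit uniformly at random.

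**Theorem 1.** If every world in the support of $P$ has at most $k$ loops, then with the exit oracle every policy satisfies
$$J(\pi)\le\max(2,4k)\Big(\sqrt{J_H}+\sqrt{\varepsilon(\pi)}\Big)^2 .$$
In particular, $J(\bar\pi)\le\max(2,4k)\,J_H$. The same bounds hold for a variant of the oracle that runs in polynomial time.

*Proof.* See Appendix D.

On the mazes of Proposition 1 the exit oracle is the shortest-path oracle. Matching its action instead of regressing its value reduces the expected cost to at most $8n$.

Independence allows a stronger benchmark. Suppose that $G-g$ is a tree rooted at $s$. Let $o_v$ consist of the reading at $v$ and the validity of its edges to its children and to $g$. Let $\sigma_v$ be the successor of $v$ on the solution path, or $\emptyset$ if $v$ is off the path. A *product prior* is supported on worlds with a unique solution path, and on those worlds has the form
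$$P(\phi)\propto\prod_{v\neq g} w_v(o_v,\sigma_v)$$
for nonnegative functions $w_v$. One example is independent edge failures conditioned on a unique solution. Another is a hidden goal with independent noisy signposts.

**Theorem 2.** For a product prior and the exit oracle, every policy satisfies $J(\pi)\le2\big(\sqrt{J^*}+\sqrt{\varepsilon(\pi)}\big)^2$.

*Proof.* See Appendix E.

### C. Application to Grids

An empty room has $\Theta(n^2)$ loops, so Theorem 1 says little about open space. Our second oracle pays only for loops that surround obstacles.

Let $n\ge2$ be a power of two, and let $\Gamma$ be the component of $s$ in the valid subgraph of the grid. A face of $\Gamma$ is *plain* if it is a unit square. The other bounded faces are *holes*. Walls attached to the boundary create no holes, whatever their shape. We build a roadmap from $\phi$ in three steps.

1. *Skeleton.* Let the depth of a face be its distance, in the dual of $\Gamma$, to the nearest non-plain face, including the outer face. For each plain face $F$, choose an adjacent *parent* face of depth one less, across an edge $e(F)$. Delete all the edges $e(F)$ from $\Gamma$. The remainder is the skeleton, a discrete Voronoi diagram.
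2. *Arcs.* Take the union of the simple $s$–$g$ paths of the skeleton. Cut it into arcs at $s$, at $g$ and at its vertices of degree at least three.
3. *Rounding.* A dyadic square block of vertices is *free* if all grid edges inside it are valid. Let $Q(x)$ be the largest free block containing $x$. Replace each vertex $x$ of an arc by the lower-left corner of $Q(x)$. For a step $xy$ with $Q(x)\ne Q(y)$, join the two corners by walking along the boundary of $Q(x)$, across $xy$, and along the boundary of $Q(y)$.

The *roadmap walks* are the rounded arcs in both directions, together with a walk along the boundary of $Q(g)$ from its lower-left corner to $g$. All of them use only valid edges.

**Definition 6 (Roadmap Oracle).** Take the first non-closed vertex of each roadmap walk that has one, and choose uniformly among those that are open.

**Theorem 3.** There is an absolute constant $c$ with the following property. Let $n\ge2$ be a power of two, and let $P$ be any prior on worlds of the $n\times n$ grid with at most $h$ holes. With the roadmap oracle, every policy satisfies
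$$J(\pi)\le c\,(h+1)\big(J_S\log n+\varepsilon(\pi)\big).$$

*Proof.* See Appendix F.

For example, take a straight wall in a fixed position with one random gap, similar to a case study in [1]. Then $h=0$ and $J_S\le4n$. The matching policy makes $O(n\log n)$ expected expansions for every distribution of the gap, while every policy needs at least $2n-2$.

## VI. Limits of Clairvoyant Teaching

A *sampling policy with budget $B$* is a randomized search procedure with unlimited memory and computation. Its only access to $P$ is to draw up to $B$ independent worlds from the current posterior at each step. The matching policy of any oracle is a sampling policy with budget 1. A rule that minimizes the average of a clairvoyant label over $B$ posterior samples is another example.

**Theorem 4.** For all $k\ge0$, $B\ge1$ and $\delta>0$, there are a graph and a reading alphabet with the following property. For every sampling policy $\pi$ with budget $B$, some prior on worlds with $k$ loops has
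$$J(\pi)\ge\big(\max(2,4k)-\delta\big)J_H .$$

*Proof.* See Appendix G.

The exit oracle is therefore optimal in the worst case. The next result shows that $J_H$ cannot be replaced by $J^*$ in Theorem 1, nor $J_S$ by $J_H$ in Theorem 3.

**Theorem 5.** Let $n\ge16$ be a power of two and let $B\ge1$. For a large enough reading alphabet, every sampling policy with budget $B$ on the $n\times n$ grid has expected cost at least $n(n-2)/32$ under each of the following:

- (a) some prior on worlds without loops for which $J^*\le4n$;
- (b) some prior on worlds without holes for which $J_H\le5n$.

*Proof.* See Appendix H.

## VII. Discussion and Future Work

### A. Can a better oracle teach information gathering?

In the dark room example of [1], the optimal oracle never demonstrates the light switch. One might hope to repair this by changing the oracle. Theorem 5 shows that no such repair works for probability matching under all priors. Which observation acts as the switch can be a property of the prior that is invisible in any bounded number of sampled worlds.

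### B. What do the guarantees leave out?

We count expansions only. The matching policy may rescore the whole open list at every step, whereas the implementation in [1] freezes priorities on insertion. Lemma 2 assumes that the policy class contains the matching policy. The lower bounds do not cover rules that use exact posterior means of arbitrary labels. We have not run experiments.

### C. Is the grid bound tight?

We do not know whether either factor, $h+1$ or $\log n$, is necessary in Theorem 3. The dependence on $h$ matters most in forests of small obstacles, where the present bound is weak.

## References

[1] S. Choudhury, M. Bhardwaj, S. Arora, A. Kapoor, G. Ranade, S. Scherer, D. Dey. Data-driven planning via imitation learning. arXiv:1711.06391, 2017.

[2] M. Bhardwaj, S. Choudhury, S. Scherer. Learning heuristic search via imitation. CoRL, 2017.

[3] M. Bhardwaj, S. Choudhury, B. Boots, S. Srinivasa. Leveraging experience in lazy search. arXiv:2110.04669, 2021.

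[4] M. Littman, A. Cassandra, L. Kaelbling. Learning policies for partially observable environments: Scaling up. ICML, 1995.

[5] L. Chrestien et al. Optimize planning heuristics to rank, not to estimate cost-to-goal. NeurIPS, 2023.

[6] L. Orseau, M. Hutter, L. Lelis. Exponential speedups by rerooting Levin tree search. arXiv:2412.05196, 2024.

[7] A. Warrington et al. Robust asymmetric learning in POMDPs. ICML, 2021.

[8] L. Weihs et al. Bridging the imitation gap by adaptive insubordination. NeurIPS, 2021.

[9] J. Lee et al. Supervised pretraining can learn in-context reinforcement learning. NeurIPS, 2023.

[10] S. Poddar et al. Asymmetric on-policy distillation learns in-context exploration. arXiv:2610.30105, 2026.

[11] B. Hou et al. Posterior sampling for anytime motion planning on graphs with expensive-to-evaluate edges. arXiv:2002.11853, 2020.

[12] S. Guha, K. Munagala. Stochastic regret minimization via Thompson sampling. COLT, 2014.

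[13] M. Sellke, G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

[14] S. Jäger, P. Warode. Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs. arXiv:2309.12031, 2023.

[15] R. Motwani, S. Phillips, E. Torng. Nonclairvoyant scheduling. Theoretical Computer Science, 1994.

[16] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.

[17] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[18] C. Ó'Dúnlaing, C. Yap. A "retraction" method for planning the motion of a disc. Journal of Algorithms, 1985.

[19] S. Kambhampati, L. Davis. Multiresolution path planning for mobile robots. IEEE Journal of Robotics and Automation, 1986.

[20] D. Eppstein. Dynamic generators of topologically embedded graphs. SODA, 2003.

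[21] L. Jia, G. Lin, G. Noubir, R. Rajaraman, R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. STOC, 2005.

## Appendix A: Proof of Proposition 1

Make valid all vertical edges in columns $0$ and $n-1$, and all horizontal edges between columns $0$ and $n-2$. World $j\in\{0,1,2\}$ has one further valid edge, from $(n-2,j)$ to $(n-1,j)$. Each world is a spanning tree. Sweeping the three bottom rows and the last column costs at most $4n$.

For $x\le n-2$, the distance from $(x,y)$ to $g$ in world $j$ is $2n-2-j-x$ if $y=j$, and $2n-2-j+x+|y-j|$ otherwise. After subtracting $2n-3$, the mean label is
$$\frac x3+\frac13\sum_j|y-j|\quad(y\le2),\qquad\quad x+y-1\quad(y\ge3).$$

The posterior stays uniform until some $(n-2,j)$ with $j\le2$ is expanded, and the search cannot stop earlier. These three vertices have labels at least $(n-2)/3$.

Take any $(x,y)$ with $y\ge3$ and $x+y-1<(n-2)/3$. Every vertex on the path from $s$ to it has label below $(n-2)/3$, so $(x,y)$ is expanded before any of the three. There are $n^2/18-O(n)$ such vertices. ∎

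## Appendix B: Proof of Lemma 1

Let $\chi_\psi(v)=\Pr[v\in S(\phi)\mid\psi]$. For a function $f(\psi,v)$, define the seminorm
$$\|f\|^2=\mathbb E\sum_t\sum_v\chi_{\psi_t}(v)f(\psi_t,v)^2,$$
with histories generated by $\pi$. We bound three such quantities.

The two hypotheses give $\sum_v\chi_\psi(v)\bar\pi(v\mid\psi)\ge1/(2\kappa)$ at every history. Hence $\|\sqrt{\bar\pi}\|^2\ge J(\pi)/(2\kappa)$.

Given $\psi_t$, the action of $\pi$ is independent of $\phi$. So $\|\sqrt\pi\|^2$ is the expected number of expansions that fall in $S(\phi)$. No vertex is expanded twice, so this is at most $\mathbb E|S(\phi)|$.

Finally, $\chi\le1$ and $\sum_v(\sqrt{p_v}-\sqrt{q_v})^2\le\mathrm{KL}(p\|q)$ give $\|\sqrt{\bar\pi}-\sqrt\pi\|^2\le\varepsilon(\pi)$.

The triangle inequality completes the proof. ∎

## Appendix C: Proof of Lemma 2

Let $L_i(\pi)=-|V|^{-1}\sum_t\ln\pi(y_t\mid\psi_t)$ in episode $i$. An episode has at most $|V|$ steps, so $e^{-L_i(\pi)}$ is a product of nonnegative linear functions of $\pi$ raised to powers of total at most one. It is therefore concave, and
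$$\sum_\pi w(\pi)e^{-L_i(\pi)}\le e^{-L_i(\pi_i)}.$$

Over all episodes, the left sides multiply to $|\Pi|^{-1}\sum_\pi e^{-\sum_iL_i(\pi)}$. Keeping only the term of $\bar\pi$ gives $\sum_i\big(L_i(\pi_i)-L_i(\bar\pi)\big)\le\ln|\Pi|$.

Given the earlier episodes and $\psi_t$, the label $y_t$ has law $\bar\pi(\cdot\mid\psi_t)$. So the $i$-th summand has expectation $\mathbb E\,\varepsilon(\pi_i)/|V|$. ∎

## Appendix D: Proof of Theorem 1

**Lemma 3.** In a world with $k$ loops, one can find in polynomial time a set of at most $\max(1,2k)$ open vertices that contains all exits.

*Proof.* If no vertex is closed, take $\{s\}$. Otherwise let $H$ be the core. It is a union of biconnected blocks of the valid graph, and each remaining piece of the component of $s$ attaches to it at a single vertex. So a simple valid path between two vertices of $H$ stays in $H$. It follows that the closed vertices of $H$ induce a connected subgraph $T$, and that every open vertex of $H$ has a neighbour in $T$. Every exit is an open vertex of $H$.

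Let $D_0,\dots,D_r$ be the components of $H-T$, with $g\in D_0$. Let $e_i$ be the number of edges between $D_i$ and $T$. Writing $\operatorname{rk}$ for cycle rank and counting edges,
$$k=\operatorname{rk}T+\sum_{i\ge0}\operatorname{rk}D_i+\sum_{i\ge0}(e_i-1).$$
For $i\ge1$, some simple $s$–$g$ path enters and leaves $D_i$, so $e_i\ge2$. The number of open vertices of $H$ is thus at most
$$\sum_{i\ge0} e_i\le1+(e_0-1)+2\sum_{i\ge1}(e_i-1)\le2k+1 .$$

We take all of them, unless $k\ge1$ and there are exactly $2k+1$. In that case $e_0=1$, $r\ge1$, $T$ is a tree, and each open vertex of $H$ has exactly one neighbour in $T$. We now find one that is not an exit.

Root $T$ at $s$, and follow the path from $s$ through $T$ and across the unique edge into $D_0$. Let $z$ be the last vertex of $T$ on this path whose subtree is adjacent to some $v\in D_1\cup\dots\cup D_r$. By the choice of $z$, the next edge of the path is a bridge of $H$ that separates $v$ from $g$.

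A simple $s$–$g$ path whose first non-closed vertex is $v$ would pass through $z$ before $v$. It could not cross that bridge afterwards. So $v$ is not an exit, and we discard it. ∎

The polynomial-time variant of the oracle samples uniformly from this set.

Now fix a heuristic. Let $S(\phi)$ be the set of vertices it expands and $\gamma(\phi)$ the path it finds. Let $X(\phi,\psi)$ be the prefix of $\gamma(\phi)$ ending at its first vertex not closed in $\psi$, and call that vertex $a(\phi,\psi)$. It is an exit, so hypothesis 1 of Lemma 1 holds with $\kappa=\max(1,2k)$. It is not $g$, since the search $\psi$ has not stopped. Hence the heuristic, run in $\phi$, pops every prefix of $X(\phi,\psi)$.

We claim that for any $\phi,\phi'$ consistent with $\psi$,
$$a(\phi',\psi)\in S(\phi)\quad\text{or}\quad a(\phi,\psi)\in S(\phi').\tag{1}$$

Write $X$ and $X'$ for the two prefixes. The claim is clear if they are equal. Otherwise neither is a prefix of the other, because in each of them exactly the last vertex is non-closed. For the same reason, both are valid in both worlds, and each of their prefixes has the same priority in both worlds.

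Let $W$ be their longest common prefix. Among the prefixes of $X$ and $X'$ longer than $W$, let $Y$ have the greatest priority after tie-breaking. By symmetry, assume that $Y$ is a prefix of $X$.

Consider the moment when the heuristic pops $Y$ in $\phi$. It has already popped $W$. If it had not popped $X'$, the shortest unpopped prefix of $X'$ would be in the queue ahead of $Y$, which is impossible. So $a(\phi',\psi)\in S(\phi)$, which proves (1).

For independent posterior draws, the two events in (1) have equal probability. This gives hypothesis 2, and Lemma 1 applies. ∎

## Appendix E: Proof of Theorem 2

Let $S(\phi)$ be the set expanded by an optimal deterministic policy, and let $a(\phi,\psi)$ be the unique exit. Hypothesis 1 holds with $\kappa=1$.

Fix $\psi$. For an open vertex $v$, let $E_v$ be the event that the solution passes through $v$, and put $p_v=\Pr[E_v\mid\psi]$. Take $u\ne v$ with $p_u,p_v>0$.

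Given $\psi$ and $E_u$, the factors of the prior at closed vertices are constant. The remaining vertices split into subtrees of $G-g$ hanging from closed vertices. In each subtree other than that of $u$, every $\sigma$ equals $\emptyset$. The only constraint on such a subtree is that, if its root is open, it contains no valid path from that root to $g$. These subtrees are therefore independent, with laws that do not depend on $u$. Consequently, the observations outside the subtrees of $u$ and $v$ have the same joint law given $(\psi,E_u)$ as given $(\psi,E_v)$.

Run the optimal policy from the start. Under either event it eventually expands $u$ or $v$, and until then it sees only those observations. So it expands $u$ first with the same probability $\alpha$ under both events. Therefore
$$\Pr[u\in S\mid\psi,E_v]+\Pr[v\in S\mid\psi,E_u]\ge\alpha+(1-\alpha)=1 .$$
Also $\Pr[v\in S\mid\psi,E_v]=1$. Summing over pairs gives $\sum_{u,v}p_up_v\Pr[u\in S\mid\psi,E_v]\ge1/2$, which is hypothesis 2. ∎

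## Appendix F: Proof of Theorem 3

Distances between vertices are in the maximum norm. Let $\ell(x)$ be the number of vertices along a side of $Q(x)$.

**Step 1: There are at most $6h+3$ roadmap walks.** Delete the edges $e(F)$ in order of increasing depth. When $F$ is reached its boundary is intact, because any other deleted edge on it belongs to a child of $F$. So each deletion removes an edge of a cycle. By Euler's formula, the skeleton is connected and its cycle rank is the number of holes.

The arcs form a connected multigraph with $p$ vertices and $q\le p-1+h$ edges. All its vertices other than $s$ and $g$ have degree at least three, so $2q\ge3p-4$. Hence $q\le3h+1$, and there are at most $2q+1\le6h+3$ walks.

**Step 2: Every solution has a nearby skeleton path.** Let $\gamma$ be a simple valid $s$–$g$ path. We find a simple $s$–$g$ path $\gamma'$ in the skeleton such that
$$\operatorname{dist}(x,\gamma)\le4\ell(x)\quad\text{for all }x\in\gamma'.\tag{2}$$

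Start with the edge set of $\gamma$, and visit the plain faces in order of increasing depth. If the current set contains $e(F)$, *flip* $F$ by adding its boundary modulo 2. Only $F$ and its parent are incident to $e(F)$, so this edge never returns. The final set lies in the skeleton, and its vertices of odd degree are exactly $s$ and $g$. It therefore contains a simple $s$–$g$ path $\gamma'$.

A vertex $x\in\gamma'$ lies on $\gamma$ or is a corner of a flipped face $F$. If $F$ was flipped, then $e(F)\in\gamma$ or the parent of $F$ was flipped. Following parents, we reach a plain face with an edge on $\gamma$ within $\operatorname{depth}(F)-1$ steps. Thus $\operatorname{dist}(x,\gamma)\le\operatorname{depth}(F)$.

It remains to show that $\operatorname{depth}(F)\le4\ell(x)$. This is clear if $Q(x)$ is the whole grid. Otherwise the dyadic block of side $2\ell(x)$ containing $x$ has an invalid edge, and hence contains a unit square that is not a plain face. That square can be reached from $F$ in fewer than $4\ell(x)$ steps between adjacent unit squares. The first non-plain square on the way lies in a face of depth zero. This proves (2).

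**Step 3: The rounded paths have a small union.** Fix a sweep. For each world choose a simple path $\gamma(\phi)$ that witnesses its cost $t(\phi)$, and note that $t(\phi)\ge2n-2\ge n$. For an attained cost $t$, let $A_t$ be the union of the paths $\gamma(\phi)$ with $t(\phi)\le t$. It is connected and has at most $t+1$ vertices.

Let $U_t$ be the union of the boundaries of all dyadic blocks whose distance from $A_t$ is at most four times their side. The sets $U_t$ increase with $t$.

Fix a side $\ell\le n$. A walk of at most $2t$ steps visits all of $A_t$, so $A_t$ lies within distance $\ell$ of at most $2t/\ell+1$ points. At most $121$ blocks of side $\ell$ come within distance $5\ell$ of a given point. Blocks of side $\ell$ therefore contribute at most
$$121\,(2t/\ell+1)\cdot4\ell\le1452\,t$$
vertices. Summing over sides gives $|U_t|\le1452\,t\,(1+\log_2n)$.

**Step 4: Charging.** The skeleton path $\gamma'(\phi)$ is a concatenation of arcs. Round it and append the final walk to $g$. The result is a valid $s$–$g$ walk made of roadmap walks, and by (2) it lies in $U_{t(\phi)}$.

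Let $a(\phi,\psi)$ be its first non-closed vertex. This vertex is open and is the first non-closed vertex of some roadmap walk. So the oracle is well defined, and hypothesis 1 holds with $\kappa=6h+3$.

Put $S(\phi)=U_{t(\phi)}$. If $t(\phi')\le t(\phi)$, then $a(\phi',\psi)\in S(\phi)$. For independent posterior draws this has probability at least $1/2$. Lemma 1 and Step 3 give the theorem. ∎

## Appendix G: Proof of Theorem 4

### Hiding the meaning of a reading

We use a standard birthday coupling. Let $\mu$ be a distribution over maps $\omega$, meaning sets of valid edges. Give each vertex $v$ a function $\xi_v(\omega)\in[M]$. For a set $Z\subseteq V$ of *marked* vertices, consider two problems.

- In the *disclosure game*, $\omega\sim\mu$ and there are no readings. Expanding $v$ also reveals whether $v\in Z$ and, if so, the value $\xi_v(\omega)$.
- For the prior $P_{Z,f}$, let $M$ divide $A$, and let each $f_v:[A]\to[M]$ have fibres of equal size. Draw $\omega\sim\mu$ and then draw the readings independently. The reading at $v$ is uniform on $f_v^{-1}(\xi_v(\omega))$ if $v\in Z$, and uniform on $[A]$ otherwise.

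**Lemma 4.** Choose the functions $f_v$ independently and uniformly, and put $\Lambda=B|V|+1$. For every sampling policy $\pi$ with budget $B$, there is a policy for the disclosure game, not depending on $Z$, with the following property. For every $Z$, its expected cost is within $|V|^2\Lambda^2M/A$ of the mean over $f$ of $J(\pi)$ under $P_{Z,f}$.

*Proof.* Since the fibres have equal size, a posterior sample under $P_{Z,f}$ can be generated as follows. Draw $\omega'$ from $\mu$ conditioned on the observed edges and on the values of $\xi_v$ at closed marked vertices. Copy the readings of closed vertices, and draw the others from their conditional laws given $\omega'$. The true reading of a vertex can be drawn when it is expanded.

The disclosure policy simulates $\pi$ in this way, except that it draws every new reading uniformly from $[A]$. It needs only information that the game provides.

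Each $f_v$ is used for at most $\Lambda$ draws. Given the past, $f_v$ is uniform among the functions with equal fibres that agree with the earlier draws. The next draw repeats an earlier symbol with probability at most $\Lambda M/A$. Otherwise, by symmetry, it is uniform on the unseen symbols. Both statements also hold for a uniform draw from $[A]$.

The two runs can therefore be coupled to agree except with probability $|V|\Lambda^2M/A$. Each run costs at most $|V|$. ∎

### The graph

Put $K=\max(1,2k)$. The parameters are $\theta\in(0,1)$ and positive integers $R_0$, $L$ and $m$. Let $R=KR_0$.

A *chain* has hubs $z_0,\dots,z_R$, with a *stage* between each consecutive pair. A stage consists of $m$ *legs*, each a path of $L$ vertices that joins $z_{j-1}$ to $z_j$ in $G$. Exactly one of the $m$ edges from these legs into $z_j$ is valid, and its leg is the *true* leg. True legs are uniform and independent across stages. All other edges are valid.

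For $k=0$, take one chain with $z_0=s$, and join its last hub to $g$.

For $k\ge1$, join $s$ to two vertices $u$ and $u'$, and start $k$ chains at each. Join the last hub of one chain from $u$, and of one chain from $u'$, to $g$. Pair each remaining chain from $u$ with one from $u'$, and join their last hubs. The core is a subdivision of a multigraph on $\{s,u,u',g\}$ with $k+3$ edges, so every world has $k$ loops.

Mark each leg vertex independently with probability $\theta$. For such a vertex, $\xi_v$ says whether its leg is true. This part adapts the lower bound for nonclairvoyant scheduling in [15].

Independently, mark one *master hub*, for which $\xi_v$ encodes the whole map. Its chain is uniform among the $K$ chains. Its level $\lambda\in\{1,\dots,R_0\}$ satisfies $\Pr[\lambda=j]\propto j^{-2}$, so $\mathbb E\lambda\to\infty$ as $R_0\to\infty$.

### A heuristic that knows $Z$ and $f$

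Search the master hub's chain depth first. Let $p_i$ be the depth of the first mark on leg $i$, or $L$ if there is none. In each stage, try the legs in increasing order of $p_i$, and abandon a leg when its reading shows that it is false.

At the master hub, decode the map and continue along a simple valid path to $g$. If the chain is paired, this path runs to its end, back along its partner, and then along the chain that leads from there to $g$. Every decision uses only readings on the current path, so this procedure is a heuristic.

In one stage, the expected cost of false legs, averaged over the marks, is
$$\frac1m\sum_{i<i'}\mathbb E\min(p_i,p_{i'})\le\frac{m}{2\theta(2-\theta)} .$$
The solution passes through at most three chains. Hence
$$\mathbb E_{Z,f}\,J_H\le\frac{m\,\mathbb E\lambda}{2\theta(2-\theta)}+3R(L+1)+3.\tag{3}$$

### Any policy in the disclosure game

Count only hubs of level at least one. Let $\tau$ be the first step after which the master hub has been opened or $R$ hubs have been opened. Let $D$ be the number of hubs opened by then.

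Through step $\tau$, neither the master hub nor any last hub is expanded. So the search makes at least $\tau$ expansions, and during these steps it enters every stage from the front.

*Many hubs are opened.* Through step $\tau$, the run agrees with the run in which no hub is marked. The latter run is independent of the master hub. Rank the $R=KR_0$ candidates for master hub by the order in which that run opens them, with unopened candidates last. Then $D$ is at least the rank of the master hub. The expected rank is smallest when candidates are sorted by level, so
$$\mathbb ED\ge K(\mathbb E\lambda-1).\tag{4}$$

*Each hub requires many legs.* A leg is *resolved* once a marked vertex on it, or its last vertex, is expanded. Let $Y$ be the number of legs resolved through step $\tau$.

Give a stage potential $(m+1)/2$ if its true leg is resolved. Otherwise give it potential $r/2$, where $r$ is its number of resolved legs. In the latter case, the next leg resolved in that stage is true with conditional probability $1/(m-r)$. The expected increase in potential is then
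$$\frac1{m-r}\cdot\frac{m+1-r}2+\frac{m-r-1}{m-r}\cdot\frac12=1 .$$
No other step changes the potential. After step $\tau$, the total potential is at least $D(m+1)/2$. Therefore
$$\mathbb EY\ge\tfrac{m+1}2\,\mathbb ED.\tag{5}$$

*Each leg requires many expansions.* A newly expanded leg vertex is marked with conditional probability $\theta$. A leg resolved without meeting a mark has no marks at all. So
$$\mathbb EY\le\theta\,\mathbb E\tau+KRm(1-\theta)^L.\tag{6}$$

### Conclusion

By (4)–(6), the cost of any disclosure policy, averaged over $Z$, is at least
$$\frac{Km}{2\theta}\Big(\mathbb E\lambda-1-2R(1-\theta)^L\Big).$$
As $m\to\infty$, the ratio of this bound to the right side of (3) tends to
$$K(2-\theta)\,\frac{\mathbb E\lambda-1-2R(1-\theta)^L}{\mathbb E\lambda}.$$

Choose $\theta$ small, and then $R_0$, $L$, $m$ and $A$ large, in that order. By Lemma 4, every sampling policy with budget $B$ then satisfies $\mathbb E_{Z,f}J(\pi)\ge(2K-\delta)\,\mathbb E_{Z,f}J_H$. Some pair $(Z,f)$ satisfies the same inequality, and $2K=\max(2,4k)$. ∎

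## Appendix H: Proof of Theorem 5

For part (a), make the following edges valid:

- all vertical edges of column $0$;
- all horizontal edges in the rows $y<n/2$;
- the horizontal edges between columns $0$ and $n-2$ in the rows $y\ge n/2$;
- the vertical edges of column $n-1$ between rows $n/2$ and $n-1$;
- one *door* from $(n-2,y)$ to $(n-1,y)$, with $y\ge n/2$ uniform.

These worlds have no loops. For part (b), also make valid all vertical edges between rows $2j$ and $2j+1$, for each $0\le j<n/4$. All bounded faces are then unit squares, so there are no holes.

Mark the single vertex $(n-1,2j)$, with $j$ uniform in this range, and let its value $\xi$ be the row of the door.

*Benchmarks.* Given $Z$ and $f$, a policy can read the marked vertex and then go to $g$ through the door, using at most $4n$ expansions. In part (b), this can be done along one simple path: out along row $2j$, back along row $2j+1$, up column $0$, and through the door. So a heuristic needs at most $5n$ expansions.

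*Lower bound.* Fix a disclosure policy, and consider its first $T=n(n-2)/16$ steps when no vertex is marked. Expanding a candidate mark, or a vertex $(n-2,y)$ in the upper half, requires at least $n-2$ expansions in its own row or pair of rows. So at most $n/16$ such vertices are expanded.

This run reaches the vertex that would be marked with probability at most $1/4$, and it finds the door with probability at most $1/8$. If it does neither, the real run agrees with it and lasts at least $T$ steps. The expected cost is thus at least $5T/8$.

For large $A$, Lemma 4 gives a pair $(Z,f)$ under which $J(\pi)\ge T/2=n(n-2)/32$. ∎
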